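# Undecidability of Performance Estimation for Decentralized Optimization with Shared Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the worst-case performance of a decentralized first-order method can be computed automatically when the network is known to contain few types of agents. The local functions are strongly convex quadratics with at most $m$ distinct Hessians, and the averaging matrix is constant with a prescribed spectral range. The number of agents and the dimension are free. The worst case is computable when $m=1$ and when $m$ is unrestricted. We prove that, for every finite $m\ge2$, no algorithm approximates it within any constant factor. In particular, no computable hierarchy of semidefinite programs makes the spectral formulation of Colla and Hendrickx tight for these problems. The result already holds for DIGing with a polynomial preconditioner, whose convergence is undecidable. The proof shows that a method can test whether all $m$ Hessians are in use, and can then act separately on agents and on coordinates. This permits a reduction from the theorem MIP\* = RE.

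## I. Introduction

This paper identifies a limit to the computer-aided analysis of decentralized optimization. We consider $N$ agents solving

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\ \ \frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\tfrac12x^TH_ix-b_i^Tx. \tag{1}
$$

Each agent evaluates gradients of its own function and communicates through consensus steps $y_i=\sum_jw_{ij}x_j$. On stacked variables, such a step is a multiplication by $W\otimes I_d$.

Colla and Hendrickx [1] bound the worst case of such methods, over all averaging matrices $W$ with a given spectral range, by a semidefinite program (SDP). Their *spectral formulation* retains the spectral range of $W\otimes I_d$ and discards its Kronecker form. This relaxation was tight in their experiments, and two agents were enough to reach the worst case. Two distinct local functions thus appear to be as harmful as arbitrarily many.

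The number of distinct local models is often known. For example, in least-squares estimation with $m$ kinds of sensors, the measurements are private but the Hessians $H_i$ take at most $m$ values. We therefore ask: *does the worst case depend on $m$, and can the spectral formulation be refined to compute it?*

### A. Contributions

We show that each additional Hessian can turn convergence into divergence, and that **the worst case is computable if and only if $m=1$ or $m=\infty$.**

Our main result is Theorem 4. For every finite $m\ge2$, it transforms a Turing machine into a preconditioned version of DIGing [7]. If the machine never halts, the method converges linearly, with explicit constants, on every network with at most $m$ Hessians. If the machine halts, the method diverges exponentially on one such network. This holds however good the conditioning and the spectral gap are, and with or without nonnegativity of $W$.

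It follows that the worst case after finitely many iterations cannot be approximated, and that every sound automatic analysis is arbitrarily conservative on some method. Moreover, the number of agents needed to approach the worst case has no computable bound.

The main new tool is Theorem 2. A method has access only to $W\otimes I_d$ and to the block-diagonal Hessian. The theorem recovers from these two operators two noncommutative families, one acting on agents and the other on coordinates.

### B. Related work

Performance estimation problems (PEPs) were introduced in [2], and [3] gave exact SDP formulations. The decentralized formulation of [1] was made independent of the network size in [4], [5]. Interpolation conditions for quadratics are given in [6]; they make a shared Hessian representable in an SDP. Other approaches give rates through quadratic constraints [9], or exact rates for particular gradient tracking methods [10].

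The closest negative result is [5, Theorem 3]: for a fixed number of agents, consensus steps have no exact Gram-representable description, because the relevant set is nonconvex. That result does not exclude computing the worst case by a hierarchy of relaxations or by other means, as ours does. The classes of equivalent agents in [5] share a function class, whereas our agents share a Hessian.

Undecidability is familiar in systems theory, for instance for the boundedness of matrix products [16], although the growth rate can be approximated there. Our source of undecidability is MIP\* = RE [11]. Computability of norms and positivity in tensor products is studied in [12]–[14]. In those problems both tensor factors are directly accessible, while here they must be extracted. Our extraction follows the principle of self-testing in quantum information [15]: near-equality in an inequality forces an algebraic structure.

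## II. Performance estimation with $m$ Hessians

Fix rational numbers $\mu,\lambda\in(0,1)$, and let $J=\mathbf 1\mathbf 1^T/N$. A *network* consists of integers $N,d\ge1$ and symmetric matrices $W,H_1,\dots,H_N$ with

$$
W\mathbf 1=\mathbf 1,\qquad \|W-J\|\le\lambda,\qquad \mu I\preceq H_i\preceq I .
$$

We stack local variables in $\mathbb R^N\otimes\mathbb R^d$, with inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_ix_i^Ty_i$. Set $\mathbf W=W\otimes I$, $\mathbf J=J\otimes I$ and $\mathbf H=\operatorname{diag}(H_1,\dots,H_N)$. The stacked gradient is $\nabla\mathbf f(\mathbf x)=\mathbf H\mathbf x-\mathbf b$. We write $\mathbf x^*=\mathbf 1\otimes x^*$, where $x^*$ solves (1).

**Definition 1 (Method and worst case).** A *method* $\mathcal M$ is a finite list of instructions starting from $\mathbf x^0$. Each instruction creates a vector by applying $\nabla\mathbf f$ or $\mathbf W$ to an earlier vector, or by taking a rational linear combination of earlier vectors. The last vector is $\mathbf x^{\rm out}$.

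The *worst case* $w_m(\mathcal M)$ is the supremum of $\|\mathbf x^{\rm out}-\mathbf x^*\|^2$ over all networks with at most $m$ distinct Hessians and all $\mathbf b,\mathbf x^0$ such that

$$
\|\mathbf x^0-\mathbf x^*\|^2\le1,\qquad \|(I-\mathbf J)\nabla\mathbf f(\mathbf x^0)\|^2\le1. \tag{2}
$$

We write $w_{m,n}$ when, in addition, $N\le n$.

This criterion and these initial conditions are those used for DIGing in [1]. All agents execute the same instructions, and none is told its type.

We first settle the computable cases. The sign changes below are in the spirit of the symmetrization over agents in [5].

**Proposition 1 (Computable cases).** *Given $\mathcal M$, $m$, $n$ and a rational $\gamma$, each of the inequalities $w_{m,n}(\mathcal M)\le\gamma$, $w_\infty(\mathcal M)\le\gamma$ and $w_1(\mathcal M)\le\gamma$ is decidable.*

*Proof.* For bounded $N$ and $d$, these are first-order statements over the reals, which are decidable [18]. It suffices to bound $N$ and $d$. Let $\ell$ be the number of vectors in the run, counting $\mathbf x^0$ and $\nabla\mathbf f(\mathbf x^0)$.

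*Bounded $N$.* Compress each $H_i$ to the span of $x^*$, all the $b_i$ and all local vectors of the run. The run and the minimizer are unchanged, and equal Hessians stay equal. Hence $d\le n(\ell+1)+1$ suffices.

*Case $m=\infty$.* Let $\mathcal V$ be spanned by the vectors of the run, $\mathbf b$, $\mathbf x^*$, and their images under $\mathbf J$. It is $\mathbf J$-invariant and has dimension at most $2\ell+4$. The compressions $J_0,W_0,H_0$ of $\mathbf J,\mathbf W,\mathbf H$ to $\mathcal V$ satisfy all equations of the run. They also satisfy $J_0\mathbf x^*=\mathbf x^*$ and $J_0(H_0\mathbf x^*-\mathbf b)=0$.

Choose an orthonormal eigenbasis of $W_0$. Its eigenvalues are $1$ on the range of the projection $J_0$, and some $\lambda_1,\dots,\lambda_q\in[-\lambda,\lambda]$ on its kernel. For $\epsilon\in\{\pm1\}^q$, let $U_\epsilon$ multiply these last $q$ basis vectors by $\epsilon_1,\dots,\epsilon_q$ and fix the others. Create one agent for each $\epsilon$, with Hessian $U_\epsilon H_0U_\epsilon$, and use the averaging matrix

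$$
\bigotimes_{j=1}^q\frac12\begin{pmatrix}1+\lambda_j&1-\lambda_j\\1-\lambda_j&1+\lambda_j\end{pmatrix}.
$$

Its nonprincipal eigenvalues are nonempty products of the $\lambda_j$, so it is admissible. The isometry $v\mapsto(U_\epsilon v)_\epsilon$ intertwines $J_0,W_0,H_0$ with the operators $\mathbf J,\mathbf W,\mathbf H$ of the new network. It therefore reproduces the run, the initial conditions and the error, with $d\le2\ell+4$ and $N\le2^{2\ell+4}$.

*Case $m=1$.* Here $\mathbf J,\mathbf W,\mathbf H$ commute and $\mathbf x^*=\mathbf H^{-1}\mathbf J\mathbf b$, so the run splits along a common orthonormal eigenbasis. The error and the two left-hand sides of (2) form a vector of $\mathbb R^3$, which is a sum of one contribution per eigenvector. Rescaling the corresponding components of $(\mathbf x^0,\mathbf b)$ multiplies a contribution by any nonnegative number.

By Carathéodory's theorem for cones, three eigenvectors suffice. Apply the previous construction with $\mathcal V$ equal to their span. Since $H_0$ is diagonal, all new agents have the same Hessian, with $d\le3$ and $N\le8$. ∎

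*Remark 1.* The two-agent spectral formulation has value at least $w_\infty(\mathcal M)$, although it involves only two Hessians. Indeed, keep only the agents $\epsilon=\pm\mathbf 1$ above, for which $U_\epsilon$ equals $I$ and $2J_0-I$. This preserves the gradient relations and the inner products of averages and of centered parts. The consensus constraints of [1, Theorem 1] involve nothing else.

The remaining values of $m$ require a result on nonlocal games. A *game* is specified by finitely many nonnegative rational weights $\pi_{qq'aa'}$. Each weight is the probability of the questions $(q,q')$ times the indicator that the answers $(a,a')$ win. The value of the game is

$$
\operatorname{val}(\pi)=\sup\ \lambda_{\max}\Big(\sum_{q,q',a,a'}\pi_{qq'aa'}\,E^q_a\otimes \tilde E^{q'}_{a'}\Big). \tag{3}
$$

The supremum is over orthogonal projections on finite-dimensional complex spaces, with $\sum_aE^q_a=I$ and $\sum_a\tilde E^q_a=I$ for every $q$. It is unchanged if we allow positive semidefinite families whose sums are at most $I$: complete each family, then apply Naimark's dilation.

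**Theorem 1 (MIP\* = RE [11, Section 1.2]).** *There is an algorithm that maps a Turing machine to a game whose value is $1$ if the machine halts on the empty input, and at most $1/2$ otherwise.*

## III. Representing a game with consensus and gradient steps

From now on, $m\ge2$ is a fixed integer. Our aim is to approximate (3) by the largest eigenvalue of a polynomial in $\mathbf W$ and $\mathbf H$.

*Notations.* Polynomials have rational coefficients and noncommuting variables. Transposition reverses words, and a polynomial is *symmetric* if it equals its transpose. A *contraction* has norm at most one, and a *reflection* is a real symmetric orthogonal matrix. An *admissible triple* consists of three reflections of which the first two commute.

**Definition 2 (Model).** A *model* consists of two finite-dimensional Euclidean spaces $\mathcal A,\mathcal B$ and

- a symmetric contraction $W$ on $\mathcal A$;
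- orthogonal projections $P_1,\dots,P_m$ on $\mathcal A$ with sum $I$;
- symmetric matrices $Q_1,\dots,Q_m$ on $\mathcal B$ with spectra in $[\mu,1]$.

On a model, polynomials are evaluated at $\mathbf W=W\otimes I$ and $\mathbf H=\sum_tP_t\otimes Q_t$.

A network with at most $m$ Hessians is a model in which $P_t$, possibly zero, selects the agents of type $t$. In any model, $\varphi(\mathbf H)=\sum_tP_t\otimes\varphi(Q_t)$ for every univariate polynomial $\varphi$.

### A. Counting the Hessians

By Lemma 4 in the Appendix, there are univariate polynomials $\theta_1,\dots,\theta_m,\eta_1,\eta_2$ bounded by one on $[-1,1]$ that jointly take every value in $\{\pm1\}^{m+2}$, both on $[-\lambda/m,0]$ and on $[\mu,1]$. Simultaneous diagonalization gives the following property.

**(P)** *Any $m+2$ commuting reflections are the values of these polynomials at a single symmetric matrix. Its spectrum can be placed in either of the two intervals.*

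For $j=1,\dots,m$, define

$$
\phi_j=\frac{1+\theta_j}2\prod_{l\ne j}\frac{1-\theta_l}2 .
$$

On $[-1,1]$ we have $\phi_j\ge0$ and $\sum_j\phi_j\le1$. Set

$$
\mathbf X_j=\theta_j(\mathbf W),\qquad \mathbf F_j=\phi_j(\mathbf H),\qquad \mathbf S=\sum_{j=1}^m\mathbf X_j\mathbf F_j\mathbf X_j,\qquad \mathbf D=mI-\mathbf S .
$$

Informally, $\mathbf S$ tests whether communication can move one vector into $m$ different spectral bands of $\mathbf H$. Passing this test requires all $m$ Hessians.

**Lemma 1 (Counting inequality).** *In a model, let $\Pi_{jt}=\theta_j(W)P_t\theta_j(W)$, $F_{jt}=\phi_j(Q_t)$ and $\Delta_{jt}=\Pi_{jt}\otimes I-I\otimes F_{jt}$. Then*

$$
\sum_{j,t}\Delta_{jt}^2\preceq2\mathbf D. \tag{4}
$$

*If at most $m-1$ of the $P_t$ are nonzero, then $\mathbf S\preceq(m-1)I$.*

*Proof.* All $\Pi_{jt}$ and $F_{jt}$ are positive semidefinite, and

$$
\mathbf S=\sum_{j,t}\Pi_{jt}\otimes F_{jt},\qquad \sum_t\Pi_{jt}\preceq I,\qquad\sum_jF_{jt}\preceq I .
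$$

Hence $\sum_{j,t}\Pi_{jt}^2\preceq mI$ and $\sum_{j,t}F_{jt}^2\preceq mI$. Expanding the squares gives (4). Moreover, $\sum_j\Pi_{jt}\otimes F_{jt}$ is at most $I$ for every $t$, and vanishes if $P_t=0$. ∎

### B. Separating agents from coordinates

By (4), on vectors that pass the test, the operator $\Pi_{jt}$ on agents agrees with the operator $F_{jt}$ on coordinates. We exploit this through the polynomials

$$
\begin{aligned}
\mathbf A_1&=\eta_1(\mathbf W),&\mathbf A_2&=\eta_2(\mathbf W),&\mathbf A_3&=2\mathbf F_1-I,\\
\mathbf B_1&=\tfrac1m\mathbf X_1\eta_1(\mathbf H)\mathbf X_1,\ \ &\mathbf B_2&=\tfrac1m\mathbf X_1\eta_2(\mathbf H)\mathbf X_1,\ \ &\mathbf B_3&=\tfrac1m\mathbf X_2\eta_1(\mathbf H)\mathbf X_2 .
\end{aligned}
$$

They are symmetric contractions in every model. We also define the penalty

$$
\mathbf R=\mathbf D+\mathbf F_1\mathbf D\mathbf F_1+(\mathbf F_1-\mathbf F_1^2)^2,
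$$

whose three terms are positive semidefinite.

**Theorem 2 (Separation).**

*(i) In every model there are symmetric contractions $A_r$ on $\mathcal A$ and $B_r$ on $\mathcal B$, for $r=1,2,3$, such that, whenever $\|\xi\|\le1$,*

$$
\max\big\{\|(\mathbf A_r-A_r\otimes I)\xi\|,\ \|(\mathbf B_r-I\otimes B_r)\xi\|\big\}\le8\langle\xi,\mathbf R\xi\rangle^{1/4}.
$$

*(ii) Let $(U_r)$ and $(V_r)$ be admissible triples on $\mathcal A_0$ and $\mathcal B$. There are a model with $\|W\|\le\lambda/m$ and an isometry $\iota:\mathcal A_0\otimes\mathcal B\to\mathcal A\otimes\mathcal B$ such that*

$$
\mathbf D\iota=\mathbf R\iota=0,\qquad\mathbf A_r\iota=\iota(U_r\otimes I),\qquad\mathbf B_r\iota=\tfrac1m\,\iota(I\otimes V_r).
$$

*Proof.* (i) Let $\delta=\langle\xi,\mathbf R\xi\rangle^{1/2}$. We may assume $\delta\le1$, since a difference of contractions has norm at most two. By (4), $\|\Delta_{jt}\xi\|\le\sqrt2\,\delta$. For $\eta\in\{\eta_1,\eta_2\}$,

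$$
\frac1m\mathbf X_j\eta(\mathbf H)\mathbf X_j=I\otimes\frac1m\sum_t(\eta\phi_j)(Q_t)+\frac1m\sum_t\big(I\otimes\eta(Q_t)\big)\Delta_{jt}.
$$

The first term defines a symmetric contraction on $\mathcal B$. The second maps $\xi$ to a vector of norm at most $\sqrt2\,\delta$. This gives $B_1,B_2,B_3$.

Take $A_1=\eta_1(W)$ and $A_2=\eta_2(W)$. To construct $A_3$, let $C=\sum_tP_t\Pi_{1t}$. This is a contraction, because

$$
\|Cv\|^2=\sum_t\|P_t\Pi_{1t}v\|^2\le\sum_t\langle v,\Pi_{1t}v\rangle\le\|v\|^2 .
$$

Write $\mathbf C=C\otimes I$. Since $\mathbf C-\mathbf F_1=\sum_t(P_t\otimes I)\Delta_{1t}$ and the $P_t$ have orthogonal ranges, (4) gives

$$
\|(\mathbf C-\mathbf F_1)v\|^2\le2\langle v,\mathbf Dv\rangle\quad\text{for all }v .
$$

Apply this to $\xi$ and to $\zeta=\mathbf F_1\xi$, and use $\|\mathbf F_1\zeta-\zeta\|\le\delta$. We obtain

$$
\|\mathbf C\xi-\zeta\|\le\sqrt2\,\delta,\qquad\|\mathbf C\zeta-\zeta\|\le(1+\sqrt2)\delta .
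$$

As $\mathbf C^T$ is a contraction, $\|\mathbf C^T\zeta-\zeta\|^2\le2\langle\zeta,\zeta-\mathbf C\zeta\rangle\le2(1+\sqrt2)\delta$. Therefore

$$
\|\mathbf C^T\mathbf C\xi-\mathbf F_1\xi\|\le\sqrt2\,\delta+\sqrt{2(1+\sqrt2)\delta}\le4\sqrt\delta ,
$$

and $A_3=2C^TC-I$ has the required properties.

(ii) Let $\mathcal A=\mathbb R^{2^m}\otimes\mathcal A_0$, where the basis vectors $e_\sigma$ of the first factor are indexed by the subsets $\sigma\subseteq\{1,\dots,m\}$. Let $\Theta_j$ be the reflection that adds $j$ to $\sigma$ or removes it. By (P), we can choose $W$ with $\|W\|\le\lambda/m$ and

$$
\theta_j(W)=\Theta_j\otimes I,\qquad\eta_1(W)=I\otimes U_1,\qquad\eta_2(W)=I\otimes U_2 .
$$

Define the $P_t$ block by block:

- On $e_\emptyset\otimes\mathcal A_0$, take $P_1=(I+U_3)/2$ and $P_2=(I-U_3)/2$.
- Place $e_{\{j\}}\otimes\mathcal A_0$ in the range of $P_j$.
- Place all other blocks in the range of $P_1$.

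By (P) again, choose $Q_t$ with spectrum in $[\mu,1]$, with $\theta_t(Q_t)=I$ and $\theta_j(Q_t)=-I$ for $j\neq t$, and with

$$
\eta_1(Q_1)=V_1,\qquad\eta_2(Q_1)=V_2,\qquad\eta_1(Q_2)=V_3 .
$$

The unspecified values of $\eta_1,\eta_2$ are set to $I$. Then $\mathbf F_j=P_j\otimes I$.

Let $\iota\psi=e_\emptyset\otimes\psi$. The three identities for $\mathbf A_r$ hold by construction. The range of $\mathbf X_j\iota$ lies in that of $P_j\otimes I$, so

$$
\mathbf X_j\varphi(\mathbf H)\mathbf X_j\,\iota=\iota\big(I\otimes\varphi(Q_j)\big)
$$

for every univariate $\varphi$. Taking $\varphi=\eta_1,\eta_2$ gives the identities for $\mathbf B_r$, and taking $\varphi=\phi_j$ gives $\mathbf D\iota=0$. Finally, $\mathbf F_1$ is a projection that preserves the range of $\iota$, so $\mathbf R\iota=0$. ∎

### C. Recovering an averaging matrix

The matrix $W$ of a model need not be an averaging matrix. The next lemma produces one, with nonnegative entries.

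**Lemma 2 (From models to networks).** *Let $h$ be a symmetric polynomial. If $\lambda_{\max}(h)>\gamma$ on a model with $\|W\|\le\lambda/m$, then $\lambda_{\max}(h)>\gamma$ on a network with at most $m$ Hessians and a nonnegative averaging matrix.*

*Proof.* Identify $\mathcal A$ with $\mathbb R^n$, equipped with the standard Gaussian measure. For a contraction $T$ on $\mathbb R^n$, define the Mehler operator

$$
(\Gamma_Tg)(\omega)=\mathbb E\,g\big(T^T\omega+(I-T^TT)^{1/2}\omega'\big),
$$

where $\omega'$ is standard Gaussian. We use its classical properties on $L^2$ [17, Chapter 4]. It preserves nonnegativity, constants and means, and its adjoint is $\Gamma_{T^T}$. It maps $\langle v,\cdot\rangle$ to $\langle Tv,\cdot\rangle$, and has norm at most $\|T\|$ on functions of mean zero.

On $L^2(\{1,\dots,m\}\times\mathbb R^n)$, with the uniform probability on the first factor, define

$$
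(\Omega g)_t=\frac1m\sum_{t'}\Gamma_{mP_tWP_{t'}}\,g_{t'} .
$$

This operator is self-adjoint and preserves nonnegativity. It sends a function of $t$ alone to its mean. On the orthogonal complement of these functions, it has norm at most $m\|W\|\le\lambda$.

The map $(Yv)_t=\sqrt m\,\langle P_tv,\cdot\rangle$ is an isometry. It satisfies $\Omega Y=YW$ and $\hat P_tY=YP_t$, where $\hat P_t$ keeps only component $t$. Hence the quadratic form of $h(\Omega\otimes I,\sum_t\hat P_t\otimes Q_t)$ exceeds $\gamma$ at some unit vector $\xi$.

Cut each axis of $\mathbb R^n$ into $2^k$ intervals of equal Gaussian measure. This partitions the product space into $N=m2^{kn}$ cells of equal measure. Let $\mathbb E_k$ be the associated conditional expectation. Take the cells as agents, and give Hessian $Q_t$ to those in component $t$. On functions constant on cells, $\mathbb E_k\Omega\mathbb E_k$ is a symmetric nonnegative matrix $W'$ with $W'\mathbf 1=\mathbf 1$ and $\|W'-J\|\le\lambda$.

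The projections $\mathbb E_k$ commute with the $\hat P_t$ and converge strongly to $I$. Products of uniformly bounded, strongly convergent sequences of operators converge strongly. The Rayleigh quotient of $h$ on this network at $(\mathbb E_k\otimes I)\xi$ therefore exceeds $\gamma$ for large $k$. ∎

### D. Encoding the game

**Lemma 3 (Six variables suffice).** *From a game $\pi$ one can compute a polynomial $g$ in six variables with the following properties.*

*(i) For all triples $A,B$ of symmetric contractions, $g(A\otimes I,I\otimes B)$ is symmetric and at most $\operatorname{val}(\pi)I$.*

*(ii) For every $\gamma<\operatorname{val}(\pi)$, there are admissible triples $U,V$ with $\lambda_{\max}\big(g(U\otimes I,I\otimes V/m)\big)>\gamma$.*

*Proof.* Encode the answers as sign vectors $a=(a_l)$ of a common length, giving weight zero to unused vectors. Number the pairs $(q,l)$ as $\nu=1,\dots,n$. In three variables $u=(u_1,u_2,u_3)$, define

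$$
z_\nu=(u_1u_3)^\nu u_2(u_3u_1)^\nu,\qquad\kappa^q_a=\prod_l\frac{1+a_lz_{(q,l)}}2,\qquad e^q_a=(\kappa^q_a)^T\kappa^q_a,
$$

with products taken in increasing order of $l$. By Lemma 4, choose $\chi$ bounded by one on $[-1,1]$ with $\chi(\pm1/m)=\pm1$. Set

$$
g(u,v)=\sum_{q,q',a,a'}\pi_{qq'aa'}\ e^q_a(u)\ e^{q'}_{a'}\big(\chi(v_1),\chi(v_2),\chi(v_3)\big).
$$

(i) Each $z_\nu$ is a palindrome, so it is a symmetric contraction whenever the $u_r$ are. Thus $\sum_\pm\big((I\pm z_\nu)/2\big)^2\preceq I$. Summing over one sign at a time, starting with the innermost, gives $\sum_ae^q_a\preceq I$. Since $e^q_a\succeq0$, the claim follows from the comment after (3).

(ii) Choose projections for which the eigenvalue in (3) exceeds $\gamma$. Replace each projection $E$ by

$$
\begin{pmatrix}\operatorname{Re}E&-\operatorname{Im}E\\\operatorname{Im}E&\operatorname{Re}E\end{pmatrix}.
$$

A unitary matrix independent of $E$ turns this into $E\oplus\bar E$, so the eigenvalue does not decrease. We may thus assume that all projections are real.

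The matrices $Z_{(q,l)}=\sum_aa_lE^q_a$ are reflections, and $E^q_a=\prod_l(I+a_lZ_{(q,l)})/2$. Take the direct sum of $2n+1$ copies of their space, indexed modulo $2n+1$. Let $U_1$ send copy $\nu$ to copy $-\nu$, and let $U_3$ send copy $\nu$ to copy $1-\nu$. Let $U_2$ act as $I$ on copy $0$ and as $Z_\nu$ on copies $\pm\nu$, for $1\le\nu\le n$.

This triple is admissible, and $U_3U_1$ shifts the copies by one. So $z_\nu(U)$ preserves copy $0$ and acts on it as $Z_\nu$. Consequently, $e^q_a(U)$ acts there as $E^q_a$. Construct $V$ from $\tilde E$ in the same way. Since $\chi(V_r/m)=V_r$, the restriction of $g(U\otimes I,I\otimes V/m)$ to the tensor product of the two copies $0$ is the operator in (3). ∎

**Theorem 3 (Game value as a network eigenvalue).** *From a game $\pi$ one can compute a symmetric polynomial $h(\mathbf W,\mathbf H)$ such that:*

*(i) $\lambda_{\max}(h)\le\operatorname{val}(\pi)+1/8$ on every network with at most $m$ Hessians;*

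*(ii) for every $\gamma<\operatorname{val}(\pi)$, we have $\lambda_{\max}(h)>\gamma$ on some such network with a nonnegative averaging matrix.*

*Proof.* Let $g$ be given by Lemma 3, and let $n_g\ge1$ bound its degree. Let $\Lambda$ be $8n_g$ times the sum of the absolute values of its coefficients. Put $\mathbf G=g(\mathbf A,\mathbf B)$ and

$$
\hat{\mathbf R}=\sum_{\mathbf v}\mathbf v^T\mathbf R\mathbf v,\qquad h=\tfrac12(\mathbf G+\mathbf G^T)-512\,\Lambda^4\hat{\mathbf R}.
$$

Here $\mathbf v$ ranges over the words of length less than $n_g$ in the six letters $\mathbf A_r,\mathbf B_r$, including the empty word.

(i) Let $\xi$ be a unit vector and let $\mathbf L_k\cdots\mathbf L_1$ be a monomial of $\mathbf G$. Denote by $L_j$ the operator $A_r\otimes I$ or $I\otimes B_r$ that Theorem 2(i) associates with the letter $\mathbf L_j$. Then

$$
(\mathbf L_k\cdots\mathbf L_1-L_k\cdots L_1)\xi=\sum_{j=1}^kL_k\cdots L_{j+1}(\mathbf L_j-L_j)\mathbf L_{j-1}\cdots\mathbf L_1\xi .
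$$

Apply Theorem 2(i) to the vectors $\mathbf L_{j-1}\cdots\mathbf L_1\xi$, whose norms are at most one. Each term of the sum has norm at most $8\langle\xi,\hat{\mathbf R}\xi\rangle^{1/4}$. With $\tau=\Lambda\langle\xi,\hat{\mathbf R}\xi\rangle^{1/4}$, we get

$$
\|\mathbf G\xi-g(A\otimes I,I\otimes B)\xi\|\le\tau .
$$

Lemma 3(i) now gives

$$
\langle\xi,h\xi\rangle\le\operatorname{val}(\pi)+\tau-512\tau^4\le\operatorname{val}(\pi)+\tfrac18,
$$

because $512\tau^4\ge\tau$ when $\tau\ge1/8$.

(ii) Apply Theorem 2(ii) to the triples of Lemma 3(ii). The range of $\iota$ is invariant under the six letters and annihilated by $\mathbf R$, so $\hat{\mathbf R}\iota=0$. Hence $\iota^Th\iota=g(U\otimes I,I\otimes V/m)$, and $\lambda_{\max}(h)>\gamma$ on this model. Lemma 2 provides the network. ∎

## IV. Consequences for performance estimation

### A. Preconditioned DIGing

Fix the constants

$$
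c=1+\frac3\mu+\frac4{1-\lambda},\qquad\alpha=\frac{1-\lambda}{4c},\qquad\rho=1-\frac{\alpha\mu}3<1 .
$$

Given a polynomial $p$, set $\mathbf s^0=\nabla\mathbf f(\mathbf x^0)$ and iterate

$$
\begin{aligned}
\mathbf x^{k+1}&=\mathbf W\mathbf x^k-\alpha\big(I+p(\mathbf W,\mathbf H)\big)\mathbf s^k,\\
\mathbf s^{k+1}&=\mathbf W\mathbf s^k+\nabla\mathbf f(\mathbf x^{k+1})-\nabla\mathbf f(\mathbf x^k).
\end{aligned}\tag{5}
$$

For $p=0$ this is DIGing. Since $\mathbf H\mathbf v=\nabla\mathbf f(\mathbf x^k+\mathbf v)-\nabla\mathbf f(\mathbf x^k)$, any finite number of iterations is a method in the sense of Definition 1. The first part of the next result uses the standard comparison argument for gradient tracking [8].

**Proposition 2 (From eigenvalues to convergence).** *Given a symmetric polynomial $h$ and rationals $0\le\gamma_0<\gamma_1$, one can compute $p$ such that the following holds on every network.*

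*(i) If $\lambda_{\max}(h)\le\gamma_0$, then $\|\mathbf x^K-\mathbf x^*\|^2\le c^2\rho^{2K}$ for all $K$ and all $\mathbf b,\mathbf x^0$ satisfying (2).*

*(ii) If $\lambda_{\max}(h)\ge\gamma_1$, then some $\mathbf b,\mathbf x^0$ satisfying (2) give $\|\mathbf x^K-\mathbf x^*\|^2\ge4^K/9$ for all $K$.*

*Proof.* Let $\beta$ be an integer larger than the sum of the absolute values of the coefficients of $h$, so that $h+\beta\succ0$ on every network. Take

$$
p=\left(\frac{h+\beta}{(\gamma_0+\gamma_1)/2+\beta}\right)^n .
$$

Then $p\succeq0$. We can compute $n$ such that $\|p\|\le1/c$ in case (i) and $\|p\|\ge3/(\alpha\mu)$ in case (ii).

(i) Define

$$
e_k=\|\mathbf J\mathbf x^k-\mathbf x^*\|,\qquad u_k=\|(I-\mathbf J)\mathbf x^k\|,\qquad v_k=\|(I-\mathbf J)\mathbf s^k\|,
$$

and $\sigma_k=e_k+u_k+v_k$. By induction, $\mathbf J\mathbf s^k=\mathbf J\nabla\mathbf f(\mathbf x^k)=\mathbf J\mathbf H(\mathbf x^k-\mathbf x^*)$, so $\|\mathbf s^k\|\le\sigma_k$. On the range of $\mathbf J$, the operator $\mathbf J\mathbf H$ acts as the average Hessian. Therefore (5) gives

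$$
\begin{aligned}
e_{k+1}&\le(1-\alpha\mu)e_k+\alpha u_k+\alpha\sigma_k/c,\\
u_{k+1}&\le\lambda u_k+2\alpha\sigma_k,\\
v_{k+1}&\le\lambda v_k+2u_k+2\alpha\sigma_k .
\end{aligned}
$$

At the vector $y=(3/\mu,\,1,\,4/(1-\lambda))$, whose entries sum to $c$, the right-hand sides are at most

$$
\rho\,y_1,\qquad\Big(1-\frac{1-\lambda}2\Big)y_2,\qquad\Big(1-\frac{1-\lambda}4\Big)y_3 .
$$

All three factors are at most $\rho$. By (2), $(e_0,u_0,v_0)\le y$ entrywise. Hence $(e_K,u_K,v_K)\le\rho^Ky$, and $e_K^2+u_K^2\le c^2\rho^{2K}$.

(ii) For real $z$, consider the symmetric matrix

$$
\Phi(z)=(zI-\mathbf W)(I+p)^{-1}(zI-\mathbf W)+\alpha(z-1)\mathbf H .
$$

It is positive definite when $z$ is sufficiently negative. Let $\mathbf v$ be a unit top eigenvector of $p$, and let $\mathbf y=(2I+\mathbf W)^{-1}\mathbf v$. Then $\|\mathbf y\|\ge1/3$, so

$$
\langle\mathbf y,\Phi(-2)\mathbf y\rangle\le\frac1{1+\|p\|}-\frac{\alpha\mu}3<0 .
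$$

By continuity, there are $z<-2$ and $\mathbf x^0$ with $\Phi(z)\mathbf x^0=0$ and $\|\mathbf x^0\|=1/3$. Set

$$
\mathbf s^0=-\alpha^{-1}(I+p)^{-1}(zI-\mathbf W)\mathbf x^0,\qquad\mathbf b=\mathbf H\mathbf x^0-\mathbf s^0 .
$$

Then $\mathbf s^0=\nabla\mathbf f(\mathbf x^0)$ and $(zI-\mathbf W)\mathbf s^0=(z-1)\mathbf H\mathbf x^0$. Applying $\mathbf J$ to this identity gives $\mathbf J\mathbf b=0$, so $\mathbf x^*=0$. The identity also gives

$$
\|\mathbf s^0\|\le\frac{|z|+1}{|z|-1}\cdot\frac13\le1,
$$

so (2) holds. Substitution in (5) yields $(\mathbf x^K,\mathbf s^K)=z^K(\mathbf x^0,\mathbf s^0)$. ∎

**Theorem 4 (Undecidability).** *Fix an integer $m\ge2$ and rationals $\mu,\lambda\in(0,1)$. There is an algorithm that maps a Turing machine $\mathcal T$ to a polynomial $p$ for which iteration (5) has the following properties.*

*(i) If $\mathcal T$ does not halt on the empty input, then on every network with at most $m$ Hessians, and for all data satisfying (2),*

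$$
\|\mathbf x^K-\mathbf x^*\|^2\le c^2\rho^{2K}\quad\text{for all }K .
$$

*(ii) If $\mathcal T$ halts, there are a network with at most $m$ Hessians and a nonnegative averaging matrix, and data satisfying (2), such that*

$$
\|\mathbf x^K-\mathbf x^*\|^2\ge4^K/9\quad\text{for all }K .
$$

*Proof.* Compute a game by Theorem 1 and a polynomial $h$ by Theorem 3. In the first case, $\lambda_{\max}(h)\le5/8$ on every such network. In the second, $\lambda_{\max}(h)>7/8$ on one with a nonnegative averaging matrix. Apply Proposition 2 with $\gamma_0=5/8$ and $\gamma_1=7/8$. ∎

### B. Limits of automatic analysis

**Corollary 1.** *Fix a finite $m\ge2$ and a rational $\varepsilon\in(0,1)$.*

*(i) No algorithm distinguishes methods with $w_m(\mathcal M)\le\varepsilon$ from methods with $w_m(\mathcal M)\ge1/\varepsilon$.*

*(ii) Consider any program that, given $\mathcal M$, prints a finite or infinite list of valid rational upper bounds on $w_m(\mathcal M)$. There is a method with $w_m(\mathcal M)\le\varepsilon$ for which it prints no bound below $1/\varepsilon$.*

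*(iii) No computable function $n(\mathcal M)$ satisfies $w_{m,n(\mathcal M)}(\mathcal M)\ge\varepsilon\,w_m(\mathcal M)$ for all $\mathcal M$.*

*Proof.* Choose $K$ with $c^2\rho^{2K}\le\varepsilon$ and $4^K/9\ge1/\varepsilon$. Let $\mathcal M_{\mathcal T}$ consist of $K$ iterations of the scheme in Theorem 4. Then $w_m(\mathcal M_{\mathcal T})\ge1/\varepsilon$ if $\mathcal T$ halts, and $w_m(\mathcal M_{\mathcal T})\le\varepsilon$ otherwise. This proves (i).

If (ii) failed, the program would print a bound below $1/\varepsilon$ for $\mathcal M_{\mathcal T}$ exactly when $\mathcal T$ does not halt. The nonhalting machines would then be recursively enumerable, which is false.

If the function in (iii) existed, $\mathcal T$ would halt exactly when $w_{m,n(\mathcal M_{\mathcal T})}(\mathcal M_{\mathcal T})>\varepsilon$. Proposition 1 decides this inequality, a contradiction. ∎

Together with Proposition 1, this shows that $w_m$ is computable exactly when $m\in\{1,\infty\}$.

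*a) Impact of the number of Hessians.* For every $m\ge2$, some iteration (5) converges linearly on all networks with fewer than $m$ Hessians and diverges on a network with $m$. Indeed, Lemma 1 gives $\mathbf S\preceq(m-1)I$ in the first case, while Theorem 2(ii) and Lemma 2 give a network with $\lambda_{\max}(\mathbf S)>m-\frac12$. It remains to apply Proposition 2 to $h=\mathbf S$. This argument does not use Theorem 1.

*b) Tightness of the spectral formulation.* Take $m=3$ in the previous paragraph. The resulting method converges on every network with two Hessians, hence on every network of two agents. By Remark 1, its two-agent spectral bound is nevertheless at least $4^K/9$. Corollary 1(ii) shows that no computable sequence of valid refinements closes such gaps for all methods.

*c) Nonnegative weights.* Our upper bounds allow signed averaging matrices, and all the matrices we construct for networks are nonnegative. The results therefore hold both for doubly stochastic matrices and for the generalized doubly stochastic matrices of [1].

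## V. Conclusion

The worst-case performance of decentralized methods on quadratics is computable when the agents have a common Hessian, and when their Hessians are unrestricted. With any finite number $m\ge2$ of Hessians, it cannot even be approximated. The obstruction is the Kronecker form of the consensus step: a bound on the number of Hessians lets a method address its two factors separately.

The result concerns procedures that accept arbitrary methods. Our preconditioners have very large degree and are not intended for use, and particular methods may well admit a tight analysis for each $m$. We leave open the corresponding questions for shared nonquadratic functions and for averaging matrices that change at every step.

## Appendix: Note on bounded interpolation

**Lemma 4.** *Given finitely many distinct rationals $u_j\in[-1,1]$ and signs $\epsilon_j$, one can compute a rational polynomial $\theta$ with $\theta(u_j)=\epsilon_j$ and $|\theta|\le1$ on $[-1,1]$.*

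*Proof.* Let $\varphi$ be the Lagrange interpolant of the signs. Let $n\ge3$ be an odd integer at least as large as the sum of the absolute values of its coefficients. The polynomial $\psi(u)=u(1-u^2)^{(n^2-1)/2}$ is odd, and differentiation shows that $|\psi|$ is maximal on $[-1,1]$ at $u=\pm1/n$. Take $\theta=\psi(\varphi/n)/\psi(1/n)$. ∎
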